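# The Sample Cost of Verifying Parity Learning with a Noisy Quantum Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical client can delegate agnostic parity learning to an untrusted noisy quantum server if the target function has no nonzero Fourier coefficient of magnitude below $\tau$. The protocol of Ma, Su and Deng uses about $\tau^{-6}$ classical examples for the client and $\tau^{-4}$ quantum examples for the server. Here, we determine how far these costs can be lowered, at fixed accuracy and confidence, when the server's only data are quantum examples with every qubit depolarized at rate $\eta$. For every fixed $0<\eta<1$ and $n$-bit inputs, $\Theta(\min\{1/\tau,n\})$ client examples are necessary and sufficient, provided the server uses at most $e^{\eta n/5}$ copies. Without noise, a constant number suffices. The optimal exponent of $1/\tau$ for the server is also one, for weak nonzero noise, large $n$, and a computationally unbounded client with at most $n-10$ examples. In addition, we construct a class of cubic polynomials on which, at small constant noise, a server making two-copy measurements convinces a constant-sample client in polynomial time from $O(n)$ copies. A server without quantum memory needs $e^{\Omega(n)}$ copies. This answers a question of Ma, Su and Deng.

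---

Interactive proofs for learning [1] allow a client with little data to use a server that it does not trust. The difficult step is to certify optimality. A few examples reveal the loss of a proposed hypothesis, but they do not reveal whether the server has withheld a better one. For parities, a server with membership queries can supply such a proof to a client whose sample size does not depend on the input length [2]. Caro *et al.* [3] showed that quantum examples suffice under a promise on the Fourier spectrum.

Ma, Su and Deng [4] extended this protocol to noisy devices. Their client obtains a candidate Fourier support and estimates each listed coefficient to check that the total weight is one. If all nonzero coefficients have magnitude at least $\tau$, this takes $\tilde O(\tau^{-6})$ classical examples and $O(\tau^{-4}\log n)$ noisy quantum examples. They give no lower bounds, so it has been unclear whether noise imposes any cost on verification.

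They also ask whether the exponential advantages of quantum memory [5] persist in delegated noisy learning. Several results point the other way. For exact learning from noiseless quantum examples, joint measurements save only polynomially many copies [6]. Local noise destroys standard two-copy advantages [7]. Classical interaction does not transfer such advantages to a client in many-versus-one testing problems [8]. Noise-robust advantages are known for specially encoded states [7], and Li, Ye and Deng [9] recently obtained them for separable states from shallow sources. Those results concern a trusted learner testing a quantum state, with no Boolean target and no verifier.

In this paper, we lower each of the exponents $6$ and $4$ to $1$, by separate protocols, and prove that neither can go lower. We then exhibit an unconditional exponential advantage of quantum memory for the delegated task of Ref. [4].

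*Notations and framework.*— Let $f:\mathbb F_2^n\to\mathbb F_2$, $g=(-1)^f$, $\chi_s(x)=(-1)^{s\cdot x}$ and $\hat g(s)=\mathbb E_x[g(x)\chi_s(x)]$, with $x$ uniform. The parity $s\cdot x$ has loss $(1-\hat g(s))/2$. We therefore call $s$ *$\varepsilon$-optimal* if $\hat g(s)\ge\max_t\hat g(t)-2\varepsilon$. The class $F_\tau$ consists of the functions whose nonzero coefficients all satisfy $|\hat g(s)|\ge\tau$. Throughout, $0<\tau\le1$, $0<\varepsilon<1/2$ and $0<\delta\le1/3$.

Let $\Lambda(X)=(1-\eta)X+\eta\,\mathrm{tr}(X)I/2$. A *noisy quantum example* is the state
$$\rho_f=\Lambda^{\otimes(n+1)}(|\psi_f\rangle\langle\psi_f|),\qquad|\psi_f\rangle=2^{-n/2}\sum_x|x,f(x)\rangle .$$
Quantum Fourier sampling (QFS) measures it in the Hadamard basis and keeps the outcome if the last bit is $1$. Without noise, this samples from $\hat g^2$.

In a *$(v,k)$-protocol* for a class $F$, the verifier has $v$ uniform examples $(x,f(x))$. The honest prover has $k$ copies of $\rho_f$ and no other access to $f$. Communication is classical. For every $f\in F$, we require:

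- **Completeness:** with the honest prover, the verifier accepts and outputs an $\varepsilon$-optimal string with probability at least $1-\delta$.
- **Soundness:** with any prover, it accepts and outputs a string that is not $\varepsilon$-optimal with probability at most $\delta$.

Our lower bounds allow private coins, any number of rounds, unlimited computation and perfect gates. Our protocols use one message, and they tolerate a further application of $\Lambda$ to every qubit after each layer of gates. A prover has *$\mu$ qubits of memory* if it holds at most $\mu$ qubits, besides arbitrary classical data, whenever it requests a new copy.

*The verifier's examples.*— Our first result holds for provers with unlimited quantum memory.

**Theorem 1.** *Let $n\ge100$. Every $(v,k)$-protocol for $F_\tau$ with $k\le e^{\eta n/4}/(10n^2)$ has $v>\frac14\min\{1/\tau,n\}$.*

*Proof outline.* The full proof is in Supplementary Materials Sec. II. Place the spectrum of a random bent function on a code of large distance. Noise erases the relative signs of its coefficients, and all functions in the family have the same magnitudes. A cheating prover can thus imitate the honest one without any data. The verifier must then distinguish the bent function from a random parity unaided. ∎

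**Theorem 2.** *If $\eta\le\tau^2/20$, let $k_0=O(\tau^{-4}\log(n/\delta))$. Alternatively, if $\eta<1$ is a known constant, let $k_0=\mathrm{poly}(n,1/\tau,\log(1/\delta))$. In either case:*

*(a) There is a polynomial-time $(v,k_0)$-protocol for $F_\tau$ with*
$$v=O\!\left(\frac{\log(1/\delta)}{\tau\max\{\varepsilon,\tau\}^2}+\frac{\log(1/\tau\delta)}{\varepsilon^2}\right).$$

*(b) If $\eta$ is known, there is a protocol for $F_\tau$ with $v=O(\varepsilon^{-1}\log(1/\delta))$ and $k=k_0+O((1-\eta)^{-2n-2}\tau^{-4}\log(1/\tau\delta))$.*

*Proof outline.* The prover lists the support, which has at most $\tau^{-2}$ elements. For (a), the verifier estimates the total weight of the list from pairs of examples. As in the work of Kong and Valiant [10], the cost scales with the square root of the list size. For (b), the prover spends enough copies to recover the signs. See Supplementary Materials Sec. III. ∎

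A verifier working alone can solve the task by exhaustive search from $O((n+\log(1/\delta))/\varepsilon^2)$ examples. Using this when $1/\tau>n$, and Theorem 2(a) otherwise, matches Theorem 1.

**Corollary 1.** *Fix $\varepsilon$, $\delta$ and $\eta\in(0,1)$. For large $n$, the least $v$ among protocols for $F_\tau$ with $k\le e^{\eta n/5}$ is $\Theta(\min\{1/\tau,n\})$.*

At $\eta=0$, Theorem 2(b) gives $v=O(1)$, so the dependence on $\tau$ is due entirely to noise. The same part shows that an exponential restriction on $k$ is needed in Theorem 1.

*The prover's examples.*— At weak noise, the number of quantum examples needed to *find* a good parity does not depend on $\tau$ [4, Theorem 2]. The number needed to *prove* that it is good does.

**Theorem 3.** *(a) Let $\eta n\ge400$ and $\tau\ge e^{-\eta n/40}$. Every $(v,k)$-protocol for $F_\tau$ with $v\le n-10$ has $k>(1-2\varepsilon)/(16\tau)$.*

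*(b) There is an absolute constant $c>0$ such that, for $\eta\le c\tau^2/\log^3(2/\tau)$, the class $F_\tau$ has a protocol with*
$$k=O\!\left(\tau^{-1}\log^2(2/\tau)\log(n/\delta)\right),\qquad v=O\!\left(\varepsilon^{-1}[\tau^{-3}\log(2/\tau)+\log(1/\delta)]\right).$$
*The prover runs in polynomial time. The verifier's running time contains a factor $2^{\mathrm{poly}(1/\tau)}$.*

*Proof outline.* For (a), use a function that selects one of about $1/\tau$ random parities. The verifier cannot tell whether those the prover never saw are all equal. For (b), the prover learns only the span of the support, an idea used for exact learning in Ref. [11]. An inequality of Chakraborty *et al.* [12] shows that few samples generate this span. See Supplementary Materials Sec. IV. ∎

*Quantum memory in delegated learning with noise.*— On $F_\tau$, single-copy QFS already attains the bound of Theorem 1. Under a different promise, memory makes an exponential difference.

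**Theorem 4.** *Fix $\delta$. For all large $n$, there is a class $C_n$ of polynomials on $\mathbb F_2^n$ of degree at most three with the following properties.*

*(a) For $\eta\le10^{-3}$, there is a polynomial-time protocol for $C_n$ with $v=O(1/\varepsilon)$ and $k=O(n)$. The prover uses noisy circuits of depth two, on at most two copies at a time.*

*(b) For every $\eta>0$, any protocol for $C_n$ with $v\le\eta n/100$, whose honest prover has at most $\eta n/100$ qubits of memory, has $k\ge e^{\eta n/50}/12$.*

*(c) For $\eta=0$, there is a polynomial-time protocol for $C_n$ with $v=O(1/\varepsilon)$, $k=O(n^3)$ and no quantum memory.*

*Proof outline.* The target contains a secret Kerdock quadratic form [13]. Just over half of its variables are protected by a graph code [14], and the rest are exposed to noise. Bell sampling [15] on the protected part reveals one stabilizer, which determines the form. Noise on the exposed part makes each separate copy almost uninformative. See Supplementary Materials Sec. V. ∎

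By part (c), it is the noise that creates the separation. Cross, Smith and Smolin [16] observed a similar effect between quantum and classical parity learning.

*Discussion.*— We have settled the dependence of the verifier's sample complexity on $\tau$ at fixed accuracy, but not its joint dependence on $\tau$ and $\varepsilon$. We also do not know whether one efficient protocol can attain both $v=\tilde O(1/\tau)$ and $k=\tilde O(1/\tau)$. Our lower bounds rely on noise reaching each example before the server can encode it, as in the depolarizing model of Ref. [4]. They do not apply to a server with its own supply of clean labels.

---

# Supplementary Materials

## I. Lemmas

We use two standard facts. A uniform $n$-bit string has weight below $n/4$ with probability at most $e^{-n/8}$. Also, $v$ uniform strings are linearly dependent with probability at most $2^{v-n}$.

The first lemma records the decay of coherences under local noise, a known obstacle to learning [7, 17].

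**Lemma S1.** *(a) Suppose that on each of $w$ qubits, the unit vectors $|\phi\rangle$ and $|\phi'\rangle$ have mutually orthogonal single-qubit tensor factors. After $\Lambda$ acts on every qubit, $|\phi\rangle\langle\phi'|$ has trace norm at most $(1-\eta)^w$.*

*(b) Suppose that all strings in $\operatorname{supp}\hat g$ have weight at least $n/4$ and pairwise distance at least $n/4$. Then $\rho_f$ is within trace distance $\|\hat g\|_1^2e^{-\eta n/4}$ of the state $\sigma_f$ obtained by applying Hadamard gates, and then $\Lambda$, to every qubit of*
$$\tfrac12|0,0\rangle\langle0,0|+\tfrac12\sum_s\hat g(s)^2|s,1\rangle\langle s,1| .$$

*Proof.* The map $\Lambda$ multiplies a traceless operator by $1-\eta$. On the remaining qubits, the noise is a mixture of unitaries and cannot increase trace norm. This proves (a). For (b), the Hadamard transform of $|\psi_f\rangle$ is $(|0,0\rangle+\sum_s\hat g(s)|s,1\rangle)/\sqrt2$. The absolute values of its off-diagonal entries sum to at most $(1+\|\hat g\|_1)^2/2\le2\|\hat g\|_1^2$. Apply (a) to each entry and halve the sum. ∎

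**Lemma S2.** *Let $f$ be a random function and $f'$ an independent copy. The law of $v$ examples of $f$ is within total variation distance $\frac12\sqrt{\chi^2}$ of uniform, where*
$$\chi^2=\mathbb E_{f,f'}\big(1+\mathbb E_x[g(x)g'(x)]\big)^v-1=\sum_{\emptyset\ne T\subseteq[v]}\mathbb E_{x_1,\dots,x_v}\Big(\mathbb E_f\prod_{i\in T}g(x_i)\Big)^2 .$$

*Proof.* With labels $y_i=\pm1$, the density relative to uniform is $\mathbb E_f\prod_i(1+y_ig(x_i))$. Both expressions equal its second moment minus one. Apply Cauchy–Schwarz. ∎

The next lemma is a simulation argument of the type used in Ref. [8].

**Lemma S3.** *Consider a $(v,k)$-protocol for a class $F$ that contains all parities. Let $f$ be a random member of $F$, and let $\sigma$ be a fixed state. Suppose that:*

*(i) replacing every copy of $\rho_f$ by $\sigma$ changes the acceptance probability, averaged over $f$, by at most $\beta$;*

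*(ii) the law of $v$ examples of $f$ is within total variation distance $\gamma$ of uniform.*

*Then $\beta+\gamma+2^{v-n+1}\ge1/3$.*

*Proof.* Let $P_\sigma$ run the honest strategy on copies of $\sigma$. This prover does not depend on the target. If the verifier's labels are uniform, it accepts $P_\sigma$ with probability at least $2/3-\beta-\gamma$.

Now let the target be $t\cdot x$ with $t$ uniform. Except with probability $2^{v-n}$, the sampled inputs are linearly independent. In that case the labels are uniform and, given the verifier's view, $t$ is uniform on $2^{n-v}$ values. Hence the verifier accepts with an output $s\ne t$ with probability at least $2/3-\beta-\gamma-2^{v-n+1}$. Such an output is not $\varepsilon$-optimal, so soundness bounds this probability by $1/3$. ∎

**Lemma S4.** *(a) Suppose $|\hat g(s)|\le\varepsilon/2$ for all $s\notin L$. Add to $L$ one string outside it, if there is one. Given estimates of the listed coefficients within $\varepsilon/2$, the string with the largest estimate is $\varepsilon$-optimal.*

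*(b) Suppose that the prover specifies a set $\mathcal H$ of efficiently computable functions. With $O(\varepsilon^{-1}\log(|\mathcal H|/\delta))$ examples, the verifier can achieve soundness error $\delta/2$ for every $f$, and completeness error $\delta/2$ whenever $f\in\mathcal H$. Its running time is $|\mathcal H|$ times a polynomial.*

*Proof.* (a) The enlarged list contains a coefficient within $\varepsilon$ of the maximum. Estimation loses at most another $\varepsilon$.

(b) The verifier picks some $h\in\mathcal H$ that agrees with all its examples, and rejects if there is none. By a union bound, except with probability $\delta/4$, every such $h$ differs from $f$ on at most an $\varepsilon/4$ fraction of inputs. The coefficients of $(-1)^h$ are then within $\varepsilon/2$ of those of $g$.

Given evaluation access to $h$, the Goldreich–Levin algorithm [18] lists all coefficients of magnitude at least $\varepsilon/4$ in polynomial time. With (a), this yields an $(\varepsilon/2)$-optimal string for $h$, except with probability $\delta/4$ and without further examples. That string is $\varepsilon$-optimal for $f$. ∎

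## II. Proof of Theorem 1

Let $A=2^a$ be the largest power of two not exceeding $\min\{1/\tau,n\}$. Fix a $(2a+1)\times n$ binary matrix $B$ whose nontrivial row combinations all have weight at least $n/4$. It exists because a random matrix fails with probability at most $2n^2e^{-n/8}<1$.

Write $Bx=(p,q,r)\in\mathbb F_2^a\times\mathbb F_2^a\times\mathbb F_2$. Since $B$ has full rank, this triple is uniform. Choose a uniform permutation $\pi$ of $\mathbb F_2^a$ and a uniform function $h:\mathbb F_2^a\to\mathbb F_2$. Following the Maiorana–McFarland construction [19], set
$$f(x)=\pi(p)\cdot q+h(p)+r .$$
Averaging over $q$ shows that the nonzero coefficients are
$$\hat g\big(B^{\mathsf T}(s,t,1)\big)=A^{-1}(-1)^{h(\pi^{-1}t)+s\cdot\pi^{-1}t},\qquad s,t\in\mathbb F_2^a .$$
Thus $f\in F_\tau$ and $\|\hat g\|_1=A\le n$.

*The prover's view.* The distribution $\hat g^2$ does not depend on $(\pi,h)$, and so neither does $\sigma_f$. By Lemma S1(b), hypothesis (i) of Lemma S3 holds with $\beta=kn^2e^{-\eta n/4}\le0.1$.

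*The verifier's view.* For two independent members of the family,
$$\mathbb E_x[gg']=\frac1A\sum_{p:\ \pi(p)=\pi'(p)}(-1)^{h(p)+h'(p)} .$$
The number $N$ of terms is the number of fixed points of a uniform permutation. Hence $\mathbb E\binom Nj\le1/j!$, and $\mathbb Ez^N\le e^{z-1}$ for $z\ge1$. Given the permutations, the signs are independent and uniform. Lemma S2 and the inequality $(1+y)^v\le e^{vy}$, valid for $y\ge-1$, give
$$1+\chi^2\le\mathbb E\cosh(v/A)^N\le e^{\cosh(v/A)-1}.$$

Suppose $v\le A/2$. Then $\chi^2<0.14$, so $\gamma<0.19$. Also $2^{v-n+1}<0.01$. The three terms in Lemma S3 sum to less than $1/3$, a contradiction. Therefore $v>A/2>\frac14\min\{1/\tau,n\}$. ∎

## III. Proof of Theorem 2

*Listing the support.* Depolarizing noise flips each QFS outcome bit independently with some probability $\eta'\le\eta$, where $\eta'<1/2$. A retained sample is therefore a draw from
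$$(1-\eta')\hat g^2+\eta'\mathbf 1_{\{0\}},$$
followed by independent bit flips of rate $\eta'$. Each support element has mass at least $\tau^2/2$ in this distribution. We use one of two published results.

- Theorem 1 of Ref. [4]: if the flip rate is at most $\theta/10$, then $O(\theta^{-2}\log(n/\delta))$ samples yield, in polynomial time and with probability $1-\delta$, a list of size at most $2/\theta$ containing all strings of mass at least $\theta$. Take $\theta=\tau^2/2$.
- Theorem 1.1 of Ref. [20]: at any known constant flip rate below $1/2$, a distribution with support size at most $K$ can be estimated within $\ell_\infty$ error $\theta$ in time $\mathrm{poly}(n,K,1/\theta)$. Take $K=\lceil\tau^{-2}\rceil+1$ and $\theta=\tau^2/8$, amplify the confidence by repetition, and list the strings with estimate at least $\tau^2/4$.

Either way, except with probability $\delta/4$, the prover obtains $L\supseteq\operatorname{supp}\hat g$ with $|L|\le4/\tau^2$.

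*Part (a).* The prover sends $L$, and the verifier rejects any longer list. Put
$$\zeta=\max\{\varepsilon/2,\tau\},\qquad R=1-\sum_{s\in L}\hat g(s)^2,\qquad J(x,y)=g(x)g(y)\sum_{s\in L}\chi_s(x+y).$$
From a batch of $u=\lceil100/(\tau\zeta^2)\rceil$ examples, the verifier computes
$$U=\binom u2^{-1}\sum_{i<j}J(x_i,x_j).$$

Let $g_L=\sum_{s\in L}\hat g(s)\chi_s$. Then $\mathbb E_yJ(x,y)=g(x)g_L(x)$, which has mean $1-R$ and second moment $1-R$. Its variance is $V_1=R(1-R)\le R$. Orthogonality gives $V_2:=\operatorname{Var}J\le|L|$. Therefore $\mathbb EU=1-R$ and
$$\operatorname{Var}U=\frac{4(u-2)V_1+2V_2}{u(u-1)}\le\frac{4R}{u}+\frac{4|L|}{u^2}\le\frac{R\zeta^2}{25}+\frac{\zeta^4}{625}.$$

Say that the batch passes if $1-U<\zeta^2/2$. By Chebyshev's inequality, it fails with probability at most $4/625$ when $R=0$. It passes with probability at most $4/25+4/625<1/5$ when $R\ge\zeta^2$. The verifier takes $O(\log(1/\delta))$ batches and continues only if most pass. In either case, this decision is wrong with probability at most $\delta/4$.

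If $R<\zeta^2$, then either $\zeta=\tau$ and the promise forces $R=0$, or $\zeta=\varepsilon/2$. In both cases, every unlisted coefficient has magnitude at most $\varepsilon/2$. The verifier finishes by Lemma S4(a). By Hoeffding's inequality, $O(\varepsilon^{-2}\log(1/\tau\delta))$ further examples give the required estimates, except with probability $\delta/4$. A correct list has $R=0$, so both completeness and soundness follow.

*Part (b).* Measuring $\rho_f$ in the computational basis gives a pair $(x,y)$ with
$$\mathbb E[(-1)^y\chi_s(x)]=(1-\eta)^{|s|+1}\hat g(s).$$
With the stated number of copies, the prover estimates every coefficient on $L$ within $\tau^2/8$, except with probability $\delta/4$. The resulting Fourier sum differs from $g$ by at most $1/2$ everywhere, so its sign equals $g$. The prover sends this description, and Lemma S4(b) applies. ∎

## IV. Proof of Theorem 3

*Part (a).* Let $A=2^a$ be the largest power of two not exceeding $1/\tau$, and suppose $k\le(1-2\varepsilon)A/8$. Since $A\le e^{n/40}$, there is an $a\times n$ matrix $B$ whose nontrivial row combinations have weight at least $n/4$. Given strings $t_p\in\mathbb F_2^n$ for $p\in\mathbb F_2^a$, define $f(x)=t_{Bx}\cdot x$. Then
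$$g=\frac1A\sum_{p,s\in\mathbb F_2^a}(-1)^{s\cdot p}\chi_{t_p+B^{\mathsf T}s}.$$
All coefficients are multiples of $1/A$, so $f\in F_\tau$ for every choice of the $t_p$.

Choose the $t_p$ independently and uniformly. Except with probability $2A^3e^{-n/8}\le2e^{-20}$, the $A^2$ strings $t_p+B^{\mathsf T}s$ have weights and pairwise distances at least $n/4$. On this event, Lemma S1(b) lets us replace the prover's copies by $\sigma_f$ at a cost of at most $A^3e^{-\eta n/4}\le e^{-70}$.

A copy of $\sigma_f$ can then be prepared by drawing a uniform index $p$ and using only $t_p$. Let $P'$ prepare $k$ copies by this procedure and run the honest strategy. Let $Q$ be the set of indices it draws. The verifier accepts $P'$ with probability greater than $0.66$.

Now keep $P'$ unchanged, but in the target replace every $t_p$ with $p\notin Q$ by one common uniform string $t$. If the verifier's inputs are linearly independent, the labels of those with $Bx\notin Q$ are uniform in both experiments. The verifier's view then has the same law in both. In the second experiment, given that view, $t$ is uniform on at least $2^{n-v}$ values. So the verifier accepts with an output other than $t$ with probability greater than $0.66-2^{-9}$.

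The new target differs from $t\cdot x$ on at most a $k/A$ fraction of inputs. Its coefficient at $t$ exceeds every other coefficient by at least $1-4k/A>2\varepsilon$, so only $t$ is $\varepsilon$-optimal. By averaging, some fixed target and prover violate soundness. Hence $k>(1-2\varepsilon)A/8>(1-2\varepsilon)/(16\tau)$. ∎

For part (b), let $W$ be the linear span of $\operatorname{supp}\hat g$.

**Lemma S5.** *There are integers $r_0=O(\tau^{-1}\log(2/\tau))$ and $m_0=O(\tau^{-1}\log^2(2/\tau))$ such that every $f\in F_\tau$ has $\dim W\le r_0$, and $m_0$ samples from $\hat g^2$ span $W$ with probability at least $0.9$.*

*Proof.* Lemma 2.2 of Ref. [12] states that every $\pm1$-valued function $G$ of $\mathbb F_2$-degree at most $D$ satisfies
$$\sum_i|\hat G(e_i)|=O(D\Pr[G=-1]),$$
where the $e_i$ are the standard basis vectors. Applying it to $G$ or $-G$ bounds the sum by $O(D\operatorname{Var}G)$. Also, a function with $K$ nonzero Fourier coefficients has degree at most $1+\log_2K$ [21]. So we may take $D=O(\log(2/\tau))$ for $f$ and all its affine restrictions.

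Let $W'\subseteq W$ have codimension $d$, and choose support elements $s_1,\dots,s_d$ that are independent modulo $W'$. On each coset $C$ of $(W')^\perp$, the functions $s_j\cdot x$ extend to a system of affine coordinates. Averaging over cosets gives
$$d\tau\le\mathbb E_C\sum_{j=1}^d\big|\mathbb E[g\chi_{s_j}\mid C]\big|\le O(D)\,\mathbb E_C\operatorname{Var}(g\mid C)=O(D)\sum_{s\notin W'}\hat g(s)^2 .$$
Thus, for a suitable $r_0$, a sample falls outside $W'$ with probability at least $d/r_0$. Taking $W'=\{0\}$ gives $\dim W\le r_0$. The expected number of samples needed to span $W$ is at most $\sum_{d\le r_0}r_0/d$. Markov's inequality completes the proof. ∎

*Part (b).* Choose $c$ so that $\eta m_0(r_0+2)\le0.1$. Fix a set $J$ of at most $r_0+1$ coordinates. With probability at least $0.9$, a batch of $m_0$ retained QFS samples has no error on $J$ or on the last bit. With probability at least $0.8$, its restriction to $J$ therefore spans exactly the projection $W|_J$. A majority vote over $O(\log(n/\delta))$ batches finds $W|_J$, except with probability $\delta/(4n)$.

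The prover scans $j=1,\dots,n$, maintaining a set $I$ of coordinates that are linearly independent on $W$. At step $j$, it computes $W|_{I\cup\{j\}}$. If this is the full space, it adds $j$ to $I$. Otherwise it obtains coordinate $j$ as a linear function of the coordinates in $I$. Until the first error, the queried sets depend only on $W$, so the same batches serve for all $n$ steps. By a Chernoff bound, the stated number of copies supplies these batches. The prover thus finds a basis of $W$, except with probability $\delta/2$, and sends it.

The verifier rejects a basis with more than $r_0$ elements. Otherwise it applies Lemma S4(b) to the set $\mathcal H$ of functions in $F_\tau$ whose spectrum lies in the claimed span. Each has at most $\tau^{-2}$ nonzero coefficients, all multiples of $2^{-r_0}$. Hence $\log|\mathcal H|=O(r_0\tau^{-2})$, and $\mathcal H$ can be enumerated in time $2^{\mathrm{poly}(1/\tau)}$. ∎

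## V. Proof of Theorem 4

A binary matrix is *alternating* if it is symmetric with zero diagonal. For such a matrix, put $Q_\Gamma(x)=\sum_{i<j}\Gamma_{ij}x_ix_j$. The *phase state* of a Boolean function $F$ is the normalized vector $|F\rangle\propto\sum_x(-1)^{F(x)}|x\rangle$.

Let $b=4\lceil15\ln n\rceil$, and choose a multiple $\ell$ of $b/4$ with $n/8\le\ell\le n/7$. Put $m=2\ell-2$ and $d=m-1$. Identify $\mathbb F_2^d$ with the field $K=\mathbb F_{2^d}$, and write $\xi\in\mathbb F_2^m$ as $(\xi_1,\xi_2)\in K\times\mathbb F_2$. For $\alpha\in K$, let $\Gamma_\alpha$ be the matrix of the alternating Kerdock form
$$\mathrm{Tr}(\alpha^2\xi_1\xi_1')+\mathrm{Tr}(\alpha\xi_1)\mathrm{Tr}(\alpha\xi_1')+\xi_2\mathrm{Tr}(\alpha\xi_1')+\xi_2'\mathrm{Tr}(\alpha\xi_1).$$

**Lemma S6.** *For $u\ne0$, the pair $(u,\Gamma_\alpha u)$ determines $\alpha$ in polynomial time.*

*Proof.* The pair determines $r=\mathrm{Tr}(\alpha u_1)$ and $\alpha^2u_1+(r+u_2)\alpha$. With $r$ known, both are $\mathbb F_2$-linear equations for $\alpha$. The difference $\omega$ of two solutions satisfies
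$$\mathrm{Tr}(\omega u_1)=0,\qquad\omega^2u_1=(r+u_2)\omega .$$
If $u_1=0$, then $r+u_2=1$, so $\omega=0$. If $u_1\ne0$ and $\omega\ne0$, then $\omega u_1=1$. This is impossible, because $d$ is odd and so $\mathrm{Tr}(1)=1$. ∎

**Lemma S7.** *There are an alternating $b\times b$ matrix $G_0$ and a $(b/4)\times b$ matrix $M_0$ with the following property. The vector $G_0e+e'+M_0^{\mathsf T}w$ determines $(e,e',w)$, provided at most $b/20$ positions have $(e_i,e_i')\ne(0,0)$.*

*Proof.* Choose both matrices uniformly. It suffices that the vector be nonzero for every nonzero triple with at most $b/10$ such positions. There are at most
$$2^{b[H_2(0.1)+0.1\log_23+1/4]}\le2^{0.88b}$$
such triples, where $H_2$ is binary entropy. If $w\ne0$, then $M_0^{\mathsf T}w$ is uniform. If $w=0$ and $e\ne0$, then $G_0e$ is uniform on $e^\perp$. If $w=e=0$, the vector is $e'\ne0$. The total failure probability is thus at most $2^{1-0.12b}<1$. ∎

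Since $b=O(\log n)$, both checking a random choice and decoding take polynomial time by exhaustive search. Let $G$ and $M$ be block diagonal, with $4\ell/b$ copies of $G_0$ and $M_0$ respectively. By the lemma, $M$ has full rank $\ell$.

*The class.* Divide the input into a selector bit $c$, two flag strings $z_0,z_1\in\mathbb F_2^\ell$, a protected string $p\in\mathbb F_2^{4\ell}$ and an exposed string $q\in\mathbb F_2^{\ell-2}$. Any remaining bits are ignored. With $\xi=(Mp,q)$, set
$$F_{\alpha,t}(p,q)=Q_G(p)+Q_{\Gamma_\alpha}(\xi)+t\cdot\xi .$$
The class $C_n$ consists of all parities and the functions
$$f_{\alpha_0,\alpha_1}=\sum_{i=1}^{\ell}(z_c)_i+F_{\alpha_c,t_c}(p,q),\qquad t_c=(\alpha_{1-c},0),\qquad\alpha_0,\alpha_1\in K .$$
These have degree at most three. Each key supplies the quadratic part of one branch and the linear part of the other, so the two quadratic parts determine the whole function.

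The example $|\psi_f\rangle=(|+\rangle^{\otimes n}|+\rangle+|f\rangle|-\rangle)/\sqrt2$ has three components:

- One has amplitude $1/\sqrt2$, with every qubit in $|+\rangle$.
- For each $c\in\{0,1\}$, *branch $c$* has amplitude $1/2$. Its flag $z_c$ is in $|-\rangle^{\otimes\ell}$, its other flag is in $|+\rangle^{\otimes\ell}$, and its registers $(p,q)$ are in $|F_{\alpha_c,t_c}\rangle$. Its other qubits do not depend on the keys.

*Part (a).* The prover takes $64m$ pairs of copies. It measures the flags in the Hadamard basis. On $(p,q)$, it applies CNOT gates from the first copy to the second, applies Hadamard gates to the first, and measures both.

First consider the noiseless circuit. The flags select a component of each copy, and both copies are in branch $c$ with probability $1/16$. In that event, write $\alpha=\alpha_c$ and $F=F_{\alpha_c,t_c}$. The second copy gives a uniform string $u=(u_p,u_q)$. This leaves the first in the phase state of the affine function $F(x)+F(x+u)$, whose linear part is then measured. On the protected register, that outcome is
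$$Gu_p+M^{\mathsf T}w,\qquad\text{where }(w,w')=\Gamma_\alpha\bar u,\quad\bar u=(Mu_p,u_q).$$
The vector $\bar u$ is uniform on $\mathbb F_2^m$.

The circuit is Clifford, so depolarizing noise only flips outcome bits, independently of the ideal outcomes. Majority votes recover the flags, except with probability $e^{-\Omega(n)}$. Each protected position has six noise locations, so positions are corrupted independently with probability at most $6\eta$. A block has more than $b/20$ corrupted positions with probability at most
$$(120e\eta)^{b/20}\le e^{-b/20}\le n^{-3}.$$
With probability $1-O(1/n)$, this happens in no block of any pair.

Let $e$ and $e'$ be the errors on the two protected outcomes $u_p$ and $Gu_p+M^{\mathsf T}w$. Multiplying the first noisy outcome by $G$ and adding the second gives $Ge+e'+M^{\mathsf T}w$. Lemma S7 recovers $e$ and $w$, and hence the pair $(Mu_p,w)$.

Except with probability $e^{-\Omega(n)}$, each branch has at least $2m$ pairs, and their vectors $\bar u$ span $\mathbb F_2^m$. The decoded pairs are linear functions of $\bar u$, so they span a space of dimension at most $m<2\ell$. Gaussian elimination finds a nonzero $(a,a')\in\mathbb F_2^{2\ell}$ with
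$$a\cdot w+a'\cdot Mu_p=0$$
for all of them. Since the $\bar u$ span $\mathbb F_2^m$ and $\Gamma_\alpha$ is symmetric, this says that $\Gamma_\alpha(a,0)=(a',0)$. In particular $a\ne0$, and Lemma S6 gives $\alpha$. The prover thereby learns both keys.

If the target is instead a parity, bitwise majority over $O(\log n)$ QFS samples recovers it, except with probability $1/n$. The prover runs both procedures, taking an arbitrary candidate if a procedure fails, and sends the two candidates. Lemma S4(b) completes the protocol. ∎

For part (b), let $\omega_{\alpha,t}$ be the state $|F_{\alpha,t}\rangle$ after $\Lambda$ acts on every qubit. The following second-moment bound is in the spirit of the Pauli lower bounds of Ref. [5].

**Lemma S8.** *There is a fixed state $\bar\omega$ such that every channel $\mathcal E$ with output consisting of classical data and $\mu$ qubits satisfies*
$$\mathbb E_{\alpha,t}\|\mathcal E(\omega_{\alpha,t}-\bar\omega)\|_1\le2^{(\mu+1)/2}e^{-\eta(\ell-2)/4},$$
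*where $\alpha\in K$ and $t\in\mathbb F_2^m$ are independent and uniform.*

*Proof.* Consider the $m$-qubit phase state of $Q_{\Gamma_\alpha}(\xi)+t\cdot\xi$. The isometry
$$|y\rangle\mapsto2^{-3\ell/2}\sum_{p:\,Mp=y}(-1)^{Q_G(p)}|p\rangle$$
on its first $\ell$ qubits maps it to $|F_{\alpha,t}\rangle$. Absorb this isometry and the noise on $p$ into $\mathcal E$. Let $\bar\omega$ be the image of $I/2^m$ under these two maps.

Put $\lambda=1-\eta$, and let $|P|$ be the weight of a Pauli operator on the last $\ell-2$ qubits. The remaining input state is $I/2^m+\Delta$, where
$$\Delta=2^{-m}\sum_{u\ne0}(-1)^{t\cdot u}\lambda^{|P_{\alpha,u}|}P_{\alpha,u}.$$
Here $P_{\alpha,u}$ is a signed Hermitian Pauli operator, proportional to $X^uZ^{\Gamma_\alpha u}$ and independent of $t$. By Lemma S6, these operators are distinct even up to sign as $(\alpha,u)$ varies.

Choose Kraus operators $E_j$ for $\mathcal E$, each with range in one classical sector, and put $N_j=E_j^\dagger E_j$. Each $E_j$ has rank at most $2^\mu$, so
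$$\|\mathcal E(\Delta)\|_1\le\sum_j\|E_j\Delta E_j^\dagger\|_1\le2^{\mu/2}\sum_j\sqrt{\mathrm{tr}(N_j\Delta N_j\Delta)} .$$
Averaging over $t$ removes the cross terms. There are $2^{m-1}$ values of $\alpha$, and $\mathrm{tr}(NPNP)\ge0$ for $N\succeq0$. Therefore
$$\mathbb E_{\alpha,t}\,\mathrm{tr}(N\Delta N\Delta)\le2^{1-3m}\sum_{P\in\{I,X,Y,Z\}^{\otimes m}}\lambda^{2|P|}\mathrm{tr}(NPNP).$$

The map $N\mapsto\sum_P\lambda^{2|P|}PNP$ is a tensor product. On each of the first $\ell$ qubits, it is $2I\,\mathrm{tr}$. On each other qubit, it is $(1-\lambda^2)\mathrm{id}+2\lambda^2I\,\mathrm{tr}$. Expanding the product writes the last sum as a nonnegative combination of terms $\mathrm{tr}(N_S^2)\le(\mathrm{tr}N)^2$, where the $N_S$ are partial traces of $N$. The coefficients sum to
$$2^\ell(1+\lambda^2)^{\ell-2}\le2^m(1-\eta/2)^{\ell-2}.$$
It follows that
$$\mathbb E_{\alpha,t}\,\mathrm{tr}(N\Delta N\Delta)\le2^{1-2m}e^{-\eta(\ell-2)/2}(\mathrm{tr}N)^2 .$$
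Jensen's inequality and $\sum_j\mathrm{tr}N_j=2^m$ finish the proof. ∎

*Part (b).* Choose $\alpha_0$ and $\alpha_1$ independently and uniformly. We check the two hypotheses of Lemma S3.

Any two components of $|\psi_f\rangle$ have orthogonal factors on at least $\ell$ flag qubits. The absolute values of the off-diagonal amplitude products sum to less than $2$. By Lemma S1(a), $\rho_f$ is within trace distance $e^{-\eta\ell}$ of the mixture of the noisy components, with weights $\frac12,\frac14,\frac14$. Let $\sigma$ be that mixture with each $\omega_{\alpha_c,t_c}$ replaced by $\bar\omega$. It does not depend on the keys.

For each $c$, the string $t_c$ is independent of $\alpha_c$ and uniform on half of $\mathbb F_2^m$. This restriction at most doubles the expectation in Lemma S8. Hence, for every channel $\mathcal E$ as in that lemma,
$$\mathbb E_f\,\tfrac12\|\mathcal E(\rho_f-\sigma)\|_1\le D:=2^{1+\mu/2}e^{-\eta(\ell-2)/4}.$$

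Fix the verifier's inputs and an arbitrary string of $v$ labels, and regard both parties as one machine. Replace its copies by $\sigma$ one at a time, from first to last. When copy $j$ is replaced, all earlier copies are already $\sigma$. The run up to the next request, or to the end, is then a channel on copy $j$ that does not depend on $f$. Its output is classical data and $\mu$ qubits. Later processing cannot increase trace distance. So the absolute change in acceptance probability, averaged over $f$, is at most $kD$ in total.

The true labels depend on $f$. Summing the bound over all $2^v$ label strings covers this dependence, and gives hypothesis (i) with $\beta=2^vkD$.

For hypothesis (ii), fix a nonempty $T\subseteq[v]$. Write $c_j$ and $\xi^j$ for the selector and the vector $\xi$ of example $j$. Pick $i\in T$ and condition on all selectors. The product $\prod_{j\in T}g(x_j)$ is a $\pm1$-valued function of $\alpha_0$ times one of $\alpha_1$. Up to sign, the factor depending on $\alpha=\alpha_{1-c_i}$ is
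$$(-1)^{\sum_{j\in T,\,c_j\ne c_i}Q_{\Gamma_\alpha}(\xi^j)}\;(-1)^{\alpha\cdot\sum_{j\in T,\,c_j=c_i}\xi^j_1}.$$
Its mean over $\alpha$ is a Fourier coefficient of the first factor. The frequency is uniform and independent of that factor, because $\xi_1^i$ is. By Parseval's identity, the mean square of this coefficient is $2^{-d}$. Lemma S2 now gives $\gamma\le2^{(v-d)/2}$.

Since $v\le n/100$ and $d\ge n/4-3$, Lemma S3 forces $\beta\ge0.3$ for large $n$. On the other hand, $v,\mu\le\eta n/100$ and $\ell\ge n/8$ give
$$\beta\le2\sqrt e\,k\,2^{3\eta n/200}e^{-\eta n/32}\le3.3\,k\,e^{-\eta n/50}.$$
Therefore $k\ge e^{\eta n/50}/12$. ∎

*Part (c).* Without noise, measuring each copy in the computational basis gives a classical example. There are $2^{O(n^3)}$ polynomials of degree at most three, and any two differ on at least one eighth of the inputs. Thus $O(n^3)$ examples determine $f$, except with probability $\delta/2$, and Gaussian elimination finds it. Lemma S4(b) completes the protocol. ∎
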